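# Multi-Objective Multi-Agent Bandits: The Exact Communication Cost of Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-objective multi-agent multi-armed bandits (MO-MA-MAB) in the model of Wang and Xu (2026), with heterogeneous reward vectors and random communication links. They argue that fairness obstructs the aggregation of information, citing the gap between two upper bounds: $O(\log T)$ for Pareto regret and $\tilde O(T^{3/4})$ for Nash Social Welfare (NSW) regret. We determine exactly how much information fairness must aggregate. Let $r$ be the rank of the agents' preference vectors and $s$ the number of arms in the fair lottery. On almost every instance with $s\ge2$, NSW regret $T^{\alpha+o(1)}$ requires
$$(1-o(1))\,(r+s-2)(1-\alpha)\log_2T$$
bits across every cut of the network. Our algorithm, NSW Price Gossip, attains this constant on each link of a spanning tree. We also show that the optimal number of messages per direction is exactly $\lceil1/\alpha\rceil-1$, and is $\Theta(\log T)$ for logarithmic regret. Logarithmic Pareto regret needs only a bounded number of bits.

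## 1 Introduction

A bandit learner discovers the value of its actions by trying them. When several learners face different reward distributions and are judged on the network average, none of them can succeed alone. Each must learn something about the others' rewards, over links that may be unreliable.

With vector rewards, what must be learned depends on the goal. An efficient system needs some Pareto optimal arm. A fair system needs the particular lottery over arms that balances the agents' preferences. Wang and Xu (2026) formulated both goals in one decentralized model and obtained a much weaker regret bound for the second. They read the gap as a fundamental cost of fairness. However, they prove no lower bound, and their algorithms exchange full tables of real numbers in every round.

This leaves two questions. (1) Is fairness provably harder than efficiency for a decentralized system? (2) If so, what must the agents tell each other, and how often? We answer both, with exact constants.

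### 1.1 Contributions

We develop NSW Price Gossip. After a short initial phase it exchanges only $r+s-2$ numbers per message. On almost every instance it achieves $O(\log T)$ NSW regret with $O(\log T)$ bits per link over the whole horizon. It can also trade regret for bits or for messages (Theorem 1).

We prove that its bit count is optimal, including the leading constant (Theorem 2). The lower bound covers all randomized interactive algorithms, every cut, and almost every instance with a nondegenerate fair lottery. It holds even if each agent knows its own means. The proof reduces the problem to a point–hyperplane incidence estimate.

We prove a matching bound on the number of messages (Theorem 3). This bound allows messages of unlimited size and allows agents to draw inferences from silence.

Logarithmic Pareto regret costs $O(1)$ bits (Proposition 1). On typical instances, therefore, both goals admit logarithmic regret, and communication is what separates them. Related work is reviewed in Appendix A.1.

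## 2 Problem Formulation

There are $N\ge2$ agents, $K$ arms, $D$ objectives and a known horizon $T$. In round $t$, agent $i$ chooses a lottery $p_i^t\in\Delta_K$ and draws an arm from it. Pulling arm $k$ gives agent $i$ a vector in $[0,1]^D$ from a fixed distribution with mean $\mu_{i,k}\in(0,1)^D$. Different pulls are independent. The centered mean is $\mu_k=\frac1N\sum_i\mu_{i,k}$.

"Almost every instance" refers to Lebesgue measure on $\mu\in(0,1)^{NKD}$. Logarithms are base 2, and $|\cdot|$ is the maximum norm. Constants $c,C$ and those in $O(\cdot)$ may depend on the instance and the network, but not on $T$.

In each round, each edge of a known connected base graph $\mathcal G$ is available independently with probability $p_0>0$. After pulling, agents may send messages over available edges. For a nonempty proper subset $I\subset[N]$, define:

- $B_T(I)$, the number of bits exchanged between $I$ and its complement;
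- $M_T(I)$, the number of rounds in which a message enters $I$.

When counting bits we use the usual convention that timing carries no private information. Messages are self-delimiting binary strings. Whether one is sent on a link in a given round and direction is determined by that link's earlier messages, shared coins and the graphs. Without such a convention, one well-timed bit could encode $\log T$ bits. Our lower bound on $M_T$ does not use it.

### 2.1 Multi-Objective Pareto Setting

The Pareto gap of arm $k$ is the infimum of all $\epsilon>0$ such that no centered mean dominates $\mu_k+\epsilon\mathbf 1$. Pareto regret is the expected sum of the gaps of all pulled arms (Drugan and Nowé, 2013).

### 2.2 Nash Social Welfare Setting

Agent $j$ has a publicly known preference vector $w_j\in\Delta_D$. Define
$$\mathrm{NSW}(p)=\prod_{j=1}^N\sum_{k=1}^Kp_k\,w_j^\top\mu_k,\qquad R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big(\mathrm{NSW}(p^*)-\mathrm{NSW}(p_i^t)\big),$$
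where $p^*$ maximizes NSW.

Let $r$ be the dimension of the span of the preferences. Relabel agents so that $w_1,\dots,w_r$ is a basis, and let $c_j\in\mathbb R^r$ be the coordinates of $w_j$ in it. The *table* of agent $i$ is $Z_i=(w_d^\top\mu_{i,k})_{d\le r,\,k\le K}$. The centered table is $Z=\frac1N\sum_iZ_i$, with columns $z_k$. On the cone $\mathcal C=\{u:c_j^\top u>0\ \forall j\}$, put
$$G(u)=\sum_j\ln(c_j^\top u),\qquad g=\nabla G .$$
Then $\mathrm{NSW}(p)=e^{G(Zp)}$. The Hessian of $G$ is negative definite, $g(u)^\top u>0$, and $g(\lambda u)$ is a positive multiple of $g(u)$ for $\lambda>0$. We call $g(u)$ the *price vector* at $u$.

For any table with columns in $\mathcal C$, the optimal point $u^*=Zp^*$ is unique. It is characterized by $g(u^*)^\top(z_k-u^*)\le0$ for all $k$. Let $S$ be the set of arms for which equality holds. The table is *regular* if the columns in $S$ are linearly independent and $p_k^*>0$ for all $k\in S$. An instance is regular if its centered table is. We write
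$$s=|S|,\qquad q=r+s-2 .$$
Almost every instance is regular, and each $s\le\min(K,r)$ occurs on a nonempty open set of instances (Lemma 1).

## 3 NSW Price Gossip

The fair lottery depends on all $rs$ entries of the subtable $Z_S$. Our algorithm learns it accurately while communicating those entries only coarsely.

### 3.1 Methodology

**Optimality equations.** Number the arms of $S$ as $1,\dots,s$. Let $\theta=(a,p)$, where $a\in\mathbb R^{r-1}$ satisfies $(a,1)\in\mathcal C$ and $p\in\mathbb R^s$ sums to one. Thus $\theta$ has $q$ free coordinates. For an $r\times s$ table $Y$ with columns $y_k$, define
$$h(\theta,Y)=\Big(\big((Yp)_d-a_d(Yp)_r\big)_{d<r},\ \big(g(a,1)^\top(y_k-y_s)\big)_{k<s}\Big)\in\mathbb R^q .$$
The first block vanishes when $Yp$ is parallel to $(a,1)$. The second vanishes when all arms have equal value at the corresponding prices. A regular $Y$ with full support therefore has the root $\theta(Y)$ given by $(a,1)=u^*/u_r^*$ and $p=p^*$. The map $h$ is **linear in $Y$**, so the agents can evaluate it by averaging.

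**Averaging.** Fix a rooted spanning tree and integers $t_0$ and $\beta\ge2$. Put
$$t_n=t_0\beta^{2n},\qquad\eta_n=t_n^{-1/2},\qquad\rho_n=3\sqrt{K\log T/t_n}.$$
In *sweep* $n$, agent $i$ rounds its input to the nearest point $\eta_nm_i^n$ with $m_i^n$ an integer vector. Subtree sums of the $m_i^n$ travel to the root, and the total travels back. Each message is sent as soon as it is ready and its link is available. All agents obtain the same average, with error at most $\eta_n/2$.

An *incremental* sweep sends sums of $m_i^n-\beta m_i^{n-1}$ instead. In the first incremental sweep we take $m_i^{n-1}=0$. An integer of magnitude $x$ is sent with the code of Elias (1975) and a sign bit, using at most
$$\ell(x)=\log(1+x)+2\log(1+\log(1+x))+2\quad\text{bits}.$$

**Algorithm 1: NSW Price Gossip (agent $i$).**

*Input:* $t_0$, $\beta$, a switching time $T_1$ and a stopping time $T_2$.

*Initialization:* play the uniform lottery and start in table mode.

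For $n=0,1,\dots$ with $t_n<T$, wait until round $t_n$ and the previous sweep have ended. Let $\hat Z_i^n$ be the empirical table after round $t_n$, with zeros for unseen arms. Run step 1 or step 2 according to the current mode, then step 3.

1. **Table mode.** Average the $\hat Z_i^n$ to obtain $Z^n$. The *test* passes if all tables within $2\rho_n$ of $Z^n$ are regular and any two of them satisfy $p^*(Z')\le2p^*(Z'')$ coordinatewise. If the test has passed now or earlier:
   - Adopt $p^*(Z^n)$ and let $S$ be its support. If $|S|=1$, stop.
   - If $t_n\ge T_1$, store the $S$-columns $Y_i$ of the rounded local table and their average $Y=Z^n_S$. Set $\theta_n=\theta(Y)$ and use price mode from the next sweep on.
2. **Price mode.** Compute $v_i^n=h(\theta_{n-1},\hat Z^n_{i,S}-Y_i)$, clipped to $[-1,1]^q$. Average these vectors incrementally to obtain $e_n$. Let $\theta_n$ be the solution of $h(\theta,Y)=-e_n$ closest to $\theta(Y)$, and adopt its lottery.
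3. If $t_n\ge T_2$, stop.

To stop is to keep the current lottery and send nothing further. Agents also stop if an instruction is undefined. All such decisions depend only on the totals, which cross every tree link, so the timing convention is respected.

### 3.2 Analysis

We outline the argument here. The full proof is in Appendix A.3.

#### 3.2.1 Key Decomposition and Error Bounds

By linearity,
$$h(\theta,Z_S)=h(\theta,Y)+\frac1N\sum_ih(\theta,Z_{i,S}-Y_i).$$
Everyone knows the first term. If the stored tables have error $\delta$, the second term is $O(\delta)$-Lipschitz in $\theta$. Evaluating it at the previous iterate gives
$$|\theta_n-\theta^*|\le C\delta\,|\theta_{n-1}-\theta^*|+C\,(\text{sampling error}+\eta_n),$$
where $\theta^*=\theta(Z_S)$. When $\delta\beta$ is small, the iterates keep pace with the statistical error. Each sweep gains $\log\beta$ bits of accuracy and spends about $\log\beta$ bits per coordinate in each direction.

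#### 3.2.2 Regret Bound

Let $c_0=24K+8N/p_0$.

**Theorem 1 (Regret and communication of NSW Price Gossip).** *Consider a regular instance with $s\ge2$ and arbitrary reward distributions.*

*(a) Let $\alpha\in[0,1)$, $2\le\beta\le\sqrt{\log T}$, $t_0=\lceil c_0\log T\rceil$, $T_1=\log^3T$ and $T_2=T^{1-\alpha}$. Then $R_T=O(T^\alpha+\beta^2\log T)$. Each tree link carries $O(\log T)$ messages and, in expectation, at most*
$$\Big(1+\frac{2\log\log\beta+C}{\log\beta}\Big)(r+s-2)(1-\alpha)\log T+o(\log T)\quad\text{bits}.$$

*(b) Let $\alpha\in(0,1)$, $\beta=\lceil T^{\alpha/2}\rceil$, $t_0=\beta^2$, $T_1=\infty$ and $T_2=T$. Then $R_T=O(T^\alpha)$. Each tree link carries at most $\lceil1/\alpha\rceil-1$ messages in each direction.*

When a single arm is the answer, the test alone suffices.

**Proposition 1 (Efficiency).** *Use $\beta=2$, $t_0=\lceil c_0\log T\rceil$, $T_1=\infty$, $T_2=T$ and the coarser mesh $\eta_n=\rho_n/3$. On a regular instance with $s=1$, we have $R_T=O(\log T)$, and the expected number of bits is $O(1)$. If all preferences are replaced by $\mathbf 1/D$, this algorithm has $O(\log T)$ Pareto regret with $O(1)$ expected bits on almost every instance.*

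#### 3.2.3 Discussion and Comparison

In Theorem 1(a), the factor in parentheses tends to one as $\beta\to\infty$. With $\alpha=0$ and a large constant $\beta$, the regret is $O(\log T)$ and the factor is as close to one as desired. So heterogeneity does not force polynomial NSW regret on typical instances.

Simulated NSW UCB Gossip (Wang and Xu, 2026) sends $NK$ real numbers over every available link in every round. Even a scheme that gathers only $Z_S$ and returns the lottery moves $rs+s-1$ numbers per link and update. Price mode moves $2(r+s-2)$.

Our bounds are instance-dependent, and their constants deteriorate near non-regular instances. They are not minimax regret bounds.

## 4 Communication Lower Bounds

We now show that neither count in Theorem 1 can be improved. In this section the reward coordinates are independent Bernoulli variables, and $T\to\infty$ through powers of two. The algorithm is arbitrary and may depend on $T$.

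### 4.1 Methodology

Regret $T^\alpha$ forces agents on both sides of a cut to know $p^*$ to accuracy $\varepsilon\approx T^{-(1-\alpha)/2}$. Once the randomness is fixed, the instances that produce a given transcript form a product set. We show that $p^*$ can be nearly constant only on very small product sets, so there must be many transcripts.

For messages, we compare the algorithm with a run in which the cut is severed. The two runs agree as long as the cut is silent, and the severed run has limited accuracy.

### 4.2 Analysis

The full proofs are in Appendices A.4 and A.5.

#### 4.2.1 Key Decomposition and Error Bounds

A lottery $p$ with support $S$ can be optimal only if the $s-1$ differences $z_k-z_s$ are orthogonal to $g(Zp)$. This is an incidence condition between points and a hyperplane. The hyperplane itself depends on both sides' data, and it rotates through $r-1$ dimensions.

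We smooth the condition at scale $\varepsilon$ and split it into low and high frequencies. The low-frequency part is uniformly small. The Fourier transform of the high-frequency part is at most about $\varepsilon^{s-1}\varepsilon^{r-1}$, with one factor from the thickness and one from the rotation. By Plancherel's theorem, a useful product set has volume at most about $\varepsilon^{2q}$. About $2q\log(1/\varepsilon)$ bits are therefore needed.

#### 4.2.2 Communication Bounds

**Theorem 2 (Bits).** *Fix any preferences and any algorithm. For almost every instance with $s\ge2$, every cut $I$ and every $\alpha\in[0,1)$, if $R_T\le T^{\alpha+o(1)}$, then for every $\zeta>0$,*
$$\mathbb P\Big[B_T(I)\ge\big((r+s-2)(1-\alpha)-\zeta\big)\log T\Big]\to1 .$$
*This remains true if each agent is told its own means.*

**Theorem 3 (Messages).** *Fix any preferences and any algorithm, with unrestricted message sizes and timing. For almost every instance with $s\ge2$ and every cut $I$:*

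*(a) if $R_T\le T^{\alpha+o(1)}$ with $\alpha\in(0,1)$, then $\mathbb P[M_T(I)\ge\lceil1/\alpha\rceil-1]\to1$;*

*(b) if $R_T=O(\log T)$, then $\limsup_T\mathbb EM_T(I)/\log T>0$.*

#### 4.2.3 Discussion and Comparison

If both sides of a cut are connected, some spanning tree crosses it exactly once. For every such cut, Theorems 1–3 give the optimal costs:

| Goal | Bits | Messages per direction |
|---|---|---|
| Pareto regret $O(\log T)$ | $O(1)$ | $O(1)$ |
| NSW regret $O(T^\alpha)$, $0<\alpha<1$ | $(1+o(1))(r+s-2)(1-\alpha)\log T$ | $\lceil1/\alpha\rceil-1$ |
| NSW regret $O(\log T)$ | $(r+s-2)\log T$, up to a factor arbitrarily close to 1 | $\Theta(\log T)$ |

When $\mathcal G$ is a tree, the optimal total is $(1+o(1))(N-1)q(1-\alpha)\log T$ bits. On any graph, summing Theorem 2 over single agents shows that our total is optimal within a factor $2(N-1)/N$.

The dependence on $r$ gives a precise sense in which fairness resists aggregation. Take two arms that are both used, so that the whole decision is one probability. If the $N$ preferences are linearly independent, every cut must still carry $N(1-\alpha)\log T$ bits.

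The proofs use only the smoothness of $G$, the three properties listed in Section 2.2, and the comparability of welfare gaps with gaps in $G$. The results therefore also hold for every power-mean welfare with exponent in $(-\infty,1)$. For exponent $1$, the utilitarian case, the cost drops to $O(1)$.

For $\alpha>0$, the optimal bit and message counts are attained by different tunings. We leave open their joint tradeoff, the exact total on graphs with cycles, and the case of private preferences.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 1980.
- J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.
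- M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.
- P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 1975.
- K. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika*, 1985.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.
- S. Hossain, E. Micha and N. Shah. Fair algorithms for multi-agent multi-armed bandits. *NeurIPS*, 2021.
- L. Hurwicz. On the dimensional requirements of informationally decentralized Pareto-satisfactory processes. In *Studies in Resource Allocation Processes*, 1977.
- M. Jones, H. Nguyen and T. Nguyen. An efficient algorithm for fair multi-agent multi-armed bandit with low regret. *AAAI*, 2023.
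- N. Karpov and Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. arXiv:2301.11442, 2023.
- J. Liu, H. Qiu, L. Yang and M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.
- K. Mount and S. Reiter. The informational size of message spaces. *Journal of Economic Theory*, 1974.
- N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 2006.
- C. Réda, S. Vakili and E. Kaufmann. Near-optimal collaborative learning in bandits. *NeurIPS*, 2022.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- C. Shi and C. Shen. Federated multi-armed bandits. *AAAI*, 2021.
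- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.
- L. A. Vinh. The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European Journal of Combinatorics*, 2011.
- J. Wang and M. Xu. Multi-objective multi-agent bandits: From learning efficiency to fairness optimization. arXiv:2605.06864, 2026.
- M. Zhang, R. Deo-Campo Vuong and H. Luo. No-regret learning for fair multi-agent social welfare optimization. *NeurIPS*, 2024.

## A Technical Appendices

### A.1 Related Work

**MA-MAB.** For heterogeneous scalar rewards, Liu et al. (2025) obtain logarithmic regret over random graphs. Shi and Shen (2021) obtain it with a horizon-free number of communication rounds, and Réda et al. (2022) give a similar guarantee for best-arm identification. Proposition 1 is a quantized form of this known phenomenon, included for comparison. Gao et al. (2019) and Karpov and Zhang (2023) prove round–regret tradeoffs using hard instances whose gaps shrink with $T$. Theorem 3 holds at almost every fixed instance with $s\ge2$.

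**MO-MAB and fair bandits.** Drugan and Nowé (2013) introduced Pareto regret, and Guan and Xu (2026) relate it to single-objective regret. Hossain et al. (2021), Jones et al. (2023) and Zhang et al. (2024) bound worst-case NSW regret for a central learner. Wang and Xu (2026) is the closest work and the source of our model. We know of no earlier communication lower bound for NSW bandits. That plug-in decisions give logarithmic regret near a curved optimum is familiar from pricing (Broder and Rusmevichientong, 2012).

**Communication complexity.** Mount and Reiter (1974) and Hurwicz (1977) showed that prices form a message space of minimal dimension in exchange economies. Abelson (1980) bounded the number of real messages in smooth protocols by the rank of a mixed Hessian. Nisan and Segal (2006) derived worst-case bit bounds from supporting prices. Theorem 2 is in this tradition, but it gives an exact constant at almost every input, for arbitrary randomized protocols.

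Our upper bound combines successive refinement (Tsitsiklis and Luo, 1987) with correction of a surrogate problem (Shamir et al., 2014). The lower bounds adapt the spectral rectangle method (Chor and Goldreich, 1988), incidence estimates in the style of Falconer (1985) and Vinh (2011), and the almost-everywhere argument of Rissanen (1984).

### A.2 Regular Instances

**Lemma 1.**

1. *Almost every instance is regular.*
2. *At a regular table, $\partial_\theta h(\theta(Z_S),Z_S)$ is invertible. Regular tables form an open set, on which $S$ is locally constant and $p^*$ is smooth.*
3. *At a regular table, $\mathrm{NSW}(p^*)-\mathrm{NSW}(p)\ge c|p-p^*|^2$ for every lottery $p$. If $p$ is supported on $S$, the gap is at most $C|p-p^*|^2$. Both constants are locally uniform.*
4. *Every $s\le\min(K,r)$ occurs on a nonempty open set of instances.*

*Proof.* (1) By Carathéodory's theorem, $u^*$ is a strictly positive convex combination of affinely independent columns indexed by some $J\subseteq S$. These lie on a hyperplane that misses the origin, so they are linearly independent. If $Z$ is not regular, there is therefore some $k\in S\setminus J$.

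Now $u^*$ is the maximizer of $G$ over the hull of the columns in $J$, so those columns determine it. The condition $g(u^*)^\top(z_k-u^*)=0$ then confines $z_k$ to a hyperplane. By Fubini's theorem this is a null set of tables for each pair $(J,k)$. The map $\mu\mapsto Z$ is linear and surjective, so the preimage is null.

(2) Let $(\dot a,\dot p)$ be in the kernel. Write $\tilde a=(a,1)$, $b=(\dot a,0)$, $\dot u=Z_S\dot p$ and $H=\nabla^2G(\tilde a)$. The first block of $h$ gives
$$\dot u=\dot u_r\tilde a+u_r^*b .$$
Since $\dot u$ is a combination of the differences $z_k-z_s$, the second block gives $\dot u^\top Hb=0$. The vector $H\tilde a$ is parallel to $g(\tilde a)$, which is orthogonal to $\dot u$. Hence $\dot u^\top H\dot u=0$, so $\dot u=0$. It follows that $\dot p=0$ and $b=0$.

By the implicit function theorem, nearby tables have a root of $h$ that varies smoothly. Positivity of the weights, independence of the columns and the strict inequalities outside $S$ all persist. The root is therefore optimal, and the nearby table is regular with support $S$.

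(3) On the compact hull of the columns, $G$ is smooth and strongly concave. Thus
$$G(u^*)-G(Zp)=\sum_{k\notin S}p_k\,g(u^*)^\top(u^*-z_k)+\Theta\big(|Z(p-p^*)|^2\big),$$
and the coefficients in the sum are positive. This proves the upper bound. By independence of the columns in $S$,
$$|p-p^*|\le C\Big(|Z(p-p^*)|+\sum_{k\notin S}p_k\Big),$$
which proves the lower bound. Gaps in $G$ and in $e^G$ are comparable, and all constants are locally uniform by continuity.

(4) Let $u=\frac12\mathbf 1$, an interior point of the set of attainable columns. Near $u$, choose $s$ affinely independent columns with barycenter $u$ on the hyperplane $g(u)^\top(z-u)=0$. Set the other columns to $(1-\epsilon)u$ for a small $\epsilon>0$. This table is regular, and (2) applies. ∎

### A.3 Regret Bound for NSW Price Gossip

We prove Theorem 1 and Proposition 1. Throughout, $T$ is large and constants do not depend on $\beta$.

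**The clean event.** Draw each agent's rewards for each arm in advance. Let $\pi_*=\min\{1/K,\min_{k\in S}p_k^*/2\}$. Let $\mathcal E$ be the event that the following all hold.

- No tree link is absent for $\lfloor t_0/(2N)\rfloor$ consecutive rounds.
- For every entry of every local table and every $m\le T$, the mean of its first $m$ samples has error at most $\sqrt{2\log T/m}$.
- Let $\pi\in\{1/K,\pi_*\}$ and $t\le T$ satisfy $\pi t\ge24\log T$. If an agent gave an arm probability at least $\pi$ in each of the first $t$ rounds, it pulled that arm at least $\pi t/2$ times.

Since $t_0\ge c_0\log T$, Hoeffding's inequality, the Chernoff bound for adapted trials and a union bound give $\mathbb P(\mathcal E^c)=O(T^{-2})$. Regret is always at most $NT$. There are $O(\log T)$ sweeps and all inputs are bounded, so at most $O(\log^2T)$ bits are ever sent. Hence $\mathcal E^c$ contributes $o(1)$ to both expectations.

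We now work on $\mathcal E$. A sweep needs at most $2(N-1)$ consecutive hops, so sweep $n$ ends by round $2t_n$, unless the horizon ends first.

**The test.** Until the test passes, every agent has at least $t_n/(2K)$ samples of every arm at sweep $n$. Hence $|Z^n-Z|\le\rho_n$, and all tested tables lie within $3\rho_n$ of $Z$. By Lemma 1(2), the test passes once $\rho_n$ is below a constant.

Choose $C_1\ge24/\pi_*$ so that this holds whenever $t_n\ge C_1\log T$, and let $n_1$ be the first such $n$. Rounds up to $2t_{n_1}$ cost $O(t_{n_1})$. This is $O(\beta^2\log T)$ in part (a). In part (b) we have $n_1=0$, so it is $O(T^\alpha)$.

Suppose the test first passes at sweep $n'$. Sample counts only grow, so all later table estimates stay within $\rho_{n'}$ of $Z$. They and $Z$ lie in the tested ball. Thus every lottery adopted in table mode has support $S$ and weights at least $p_k^*/2$.

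**Proof of Proposition 1.** The preceding argument also holds with the coarser mesh. If $s=1$, the algorithm stops on the optimal arm by sweep $n_1=O(1)$. Until then $1/\eta_n=O(1)$, so all transmitted integers are bounded. With all preferences equal to $\mathbf 1/D$ we have $r=1$, so $s=1$ almost everywhere. The selected arm maximizes the sum of the objectives and is therefore Pareto optimal. ∎

**Sampling error.** Let $\xi_n$ be $\eta_n$ plus the largest error of the mean of the first $m$ samples, taken over all $m\ge\pi_*t_n/2$ and all entries of all $Z_{i,S}$. Sample means form a reverse martingale, so Doob's inequality gives
$$\mathbb E\xi_n^2\le C\eta_n^2. \tag{1}$$
For $n\ge n_1$ we have $|\hat Z_{i,S}^n-Z_{i,S}|\le\xi_n$, provided all lotteries so far gave weight at least $\pi_*$ to each arm of $S$.

Write $\|X\|_{\mathcal E}=(\mathbb E[|X|^2\mathbf 1_{\mathcal E}])^{1/2}$, and let $p^{(n)}$ be the lottery adopted after sweep $n$. We claim that
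$$\|p^{(n)}-p^*\|_{\mathcal E}\le C\eta_n\qquad(n\ge n_1). \tag{2}$$
In table mode, $p^{(n)}$ is optimal for $Z_S^n$. Lemma 1(2), applied to $Z_S$, and boundedness of the simplex give $|p^{(n)}-p^*|\le C|Z_S^n-Z_S|\le C\xi_n$. So (2) follows from (1).

**Price mode.** This mode occurs only in part (a). Since $t_{n_1}=O(\log^2T)$, the switch happens at the deterministic first index $n_*$ with $t_{n_*}\ge\log^3T$. At that time every arm of $S$ has at least $\pi_*t_{n_*}/2$ samples. Therefore $Y_i$ and all later $\hat Z_{i,S}^n$ lie within $\delta=C/\log T$ of $Z_{i,S}$. Note that $\delta\beta\to0$.

Let $\theta^*=\theta(Z_S)$. By Lemma 1(2) and the implicit function theorem, there is a closed ball $\Theta$ around $\theta^*$ with the following property. For $(Y,e)$ near $(Z_S,0)$, the equation $h(\theta,Y)=-e$ has a unique solution $\Psi(Y,e)$ in $\Theta$, and $\Psi$ is Lipschitz. In particular $\theta_{n_*}=\Psi(Y,0)$.

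If $\theta_{n-1}\in\Theta$, linearity gives $|v_i^n|\le C\delta$. So no clipping occurs, and $|e_n|\le C\delta$. Both $\Psi(Y,e_n)$ and $\theta(Y)$ are then within $C\delta$ of $\theta^*$, which forces $\theta_n=\Psi(Y,e_n)$. By induction, all iterates are within $C\delta$ of $\theta^*$. They encode lotteries with weights at least $\pi_*$, so the sampling bound remains valid.

Put $v_i^*=h(\theta^*,Z_{i,S}-Y_i)$ and $e^*=\frac1N\sum_iv_i^*$. Since $h(\theta^*,Z_S)=0$, we have $\theta^*=\Psi(Y,e^*)$. Linearity in the table and smoothness in $\theta$ give
$$|v_i^n-v_i^*|\le C\delta|\theta_{n-1}-\theta^*|+C\xi_n. \tag{3}$$
Since $\Psi$ is Lipschitz and the rounding error is at most $\xi_n$, the same bound holds for $|\theta_n-\theta^*|$.

Let $x_n=\|\theta_n-\theta^*\|_{\mathcal E}/\eta_n$. Then $x_{n_*}\le C$ and $x_n\le C\delta\beta\,x_{n-1}+C$. As $\delta\beta\to0$, the sequence is bounded. This proves (2).

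**Regret.** By (2) and Lemma 1(3), a round played with $p^{(n)}$ costs $O(1/t_n)$ in expectation. Each lottery except the last is used for at most $2\beta^2t_n$ rounds, and so costs $O(\beta^2)$. For the last one, either $t_{n+1}\ge T$ or $t_n\ge T_2$, so it costs $O(\beta^2+T/T_2)$.

Part (a) has $O(\log T)$ sweeps. In part (b), $t_n\ge T^{(n+1)\alpha}$, so at most $\lceil1/\alpha\rceil-1$ indices satisfy $t_n<T$. Each sweep uses each link once in each direction. This proves all regret and message bounds.

**Bits in part (a).** There are $O(\log\log T)$ table sweeps, each using $O(\log\log T)$ bits.

For price mode, (3) gives $\|v_i^n-v_i^*\|_{\mathcal E}\le C\eta_n$ when $n>n_*$. The same holds at $n_*$ with $v_i^{n_*}=0$, because $|v_i^*|\le C\xi_{n_*}$. Hence
$$\|m_i^n-\beta m_i^{n-1}\|_{\mathcal E}\le\|v_i^n-v_i^{n-1}\|_{\mathcal E}/\eta_n+1+\beta\le C\beta .$$
Subtree sums obey the same bound with a larger constant. The function $\ell$ is increasing and concave. By Jensen's inequality, each transmitted integer costs at most $\ell(C\beta)\le\log\beta+2\log\log\beta+C$ expected bits on $\mathcal E$.

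A link carries $2q$ integers per sweep, and there are at most $1+\log T_2/(2\log\beta)$ price sweeps. Multiplying these bounds proves Theorem 1. ∎

### A.4 Lower Bound on Bits

Fix a cut $I$. The regular instances with $s\ge2$ are covered by countably many compact boxes $\mathcal B=\mathcal B_I\times\mathcal B_{I^c}$, each consisting of regular instances with a common support $S$. Here $\mathcal B_I$ contains the means of the agents in $I$. It suffices to prove Theorem 2 in one box. Constants may now depend on the box, $\mathrm{vol}$ is Lebesgue measure, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Lemma 2 (Incidences).** *Let $A\subseteq\mathcal B_I$ and $A'\subseteq\mathcal B_{I^c}$ be measurable, and put $\omega=\mathrm{vol}(A)\,\mathrm{vol}(A')$. For every $p\in\mathbb R^K$, $\varepsilon\in(0,1)$ and $\Lambda\ge1$,*
$$\mathrm{vol}\{\mu\in A\times A':|p^*(\mu)-p|\le\varepsilon\}\le C(\varepsilon\Lambda)^{s-1}\omega+C\varepsilon^{s-1}\Lambda^{-(r-1)}\sqrt\omega .$$

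*Proof.* We may assume the set is nonempty. After doubling $\varepsilon$, we may also assume that $p$ is a lottery on $S$. Let $m=s-1$.

*Step 1: reduction to a convolution.* Change coordinates from $Z_S$ to
$$u=Z_Sp\in\mathbb R^r,\qquad V=(z_k-z_s)_{k<s}\in\mathbb R^{r\times m}.$$
This linear map has determinant $\pm1$. The matrix $V$ is bounded, and $u$ lies in a compact convex set $U\subset\mathcal C$ that does not depend on $p$. Put $\nu_u=g(u)/\|g(u)\|$ and $P_u=\mathrm{Id}-\nu_u\nu_u^\top$.

Optimality gives $g(Zp^*)^\top V=0$. So $|p^*-p|\le\varepsilon$ implies $\|\nu_u^\top V\|\le C\varepsilon$. The indicator of this event is therefore at most $Cf(u,V)$, where
$$f(u,V)=\mathbf 1_U(u)\exp\Big(-\frac{\|\nu_u^\top V\|^2}{2\varepsilon^2}-\frac{\|P_uV\|^2}{2}\Big).$$

The pair $(u,V)$ is the sum of a surjective linear function of $\mu_I$ and one of $\mu_{I^c}$. Let $\psi$ and $\psi'$ be the densities of the images of Lebesgue measure on $A$ and $A'$ under these maps. The boxes are bounded, so $\psi,\psi'\le C$, uniformly in $p$. Thus
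$$\|\psi\|_{L^1}\|\psi'\|_{L^1}=\omega,\qquad\|\psi\|_{L^2}\|\psi'\|_{L^2}\le C\sqrt\omega .$$
The volume to be bounded is at most $C\int(\psi*\psi')f$.

*Step 2: Fourier decay.* For fixed $u$, the function $f$ is a Gaussian in $V$. It has width $\varepsilon$ in $m$ directions and width one in the others. Let $(\chi,\Xi)$ be the frequency dual to $(u,V)$. Integrating in $V$ first gives
$$|\hat f(\chi,\Xi)|\le C\varepsilon^m\int_Ue^{-\|P_u\Xi\|^2/2}\,du .$$

Let $\xi$ be the longest column of $\Xi\ne0$, and substitute $v=g(u)$. The map $g$ is injective on $U$, its Jacobian determinant is bounded away from zero, and its image is bounded. Let $v^\perp$ be the component of $v$ orthogonal to $\xi$. Then
$$\|P_u\Xi\|\ge\|P_u\xi\|=\|\xi\|\,\|v^\perp\|/\|v\|\ge c\|\Xi\|\,\|v^\perp\| .$$
Integrate over the bounded component of $v$ along $\xi$ and over $v^\perp\in\mathbb R^{r-1}$. This yields
$$|\hat f(\chi,\Xi)|\le C\varepsilon^m\|\Xi\|^{-(r-1)}. \tag{4}$$

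*Step 3: splitting frequencies.* Fix a Schwartz function $\phi$ on $\mathbb R^{r\times m}$ with $\hat\phi=1$ on the unit ball, and let $\phi_\Lambda(V)=\Lambda^{rm}\phi(\Lambda V)$. Let $f_0$ be the convolution of $f$ with $\phi_\Lambda$ in the variable $V$, and let $f_1=f-f_0$.

The marginal of $|\phi_\Lambda|$ on any $m$-dimensional subspace is bounded by $C\Lambda^m$. Keeping only the first Gaussian factor of $f$, we get $|f_0|\le C(\varepsilon\Lambda)^m$. Hence
$$\Big|\int(\psi*\psi')f_0\Big|\le C(\varepsilon\Lambda)^m\omega .$$

The transform $\hat f_1$ vanishes for $\|\Xi\|\le\Lambda$, so (4) gives $|\hat f_1|\le C\varepsilon^m\Lambda^{-(r-1)}$ everywhere. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\Big|\int(\psi*\psi')f_1\Big|\le C\|\hat f_1\|_{L^\infty}\|\psi\|_{L^2}\|\psi'\|_{L^2}\le C\varepsilon^m\Lambda^{-(r-1)}\sqrt\omega .$$
Adding the two bounds proves the lemma. ∎

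Fix agents $i\in I$ and $o\notin I$. Let $\bar p_i$ and $\bar p_o$ be their average lotteries over the horizon.

**Lemma 3 (Short transcripts).** *Let $0<\kappa<1/2$, $\varepsilon\in(0,1)$ and $B=2(q-\kappa r)\log(1/\varepsilon)$. Then*
$$\int_{\mathcal B}\mathbb P_\mu\big[B_T(I)\le B,\ |\bar p_i-p^*|\le\varepsilon,\ |\bar p_o-p^*|\le\varepsilon\big]\,d\mu\le C\varepsilon^\kappa .$$

*Proof.* Generate rewards by comparing independent uniform variables with the means. Fix these variables, the graphs and all coins. By Fubini's theorem it suffices to bound the volume of the event for the resulting deterministic protocol.

The behavior of each side is now a function of its own means and the messages it receives. By induction over rounds, the instances producing a given transcript form a rectangle $A\times A'$. On it, $\bar p_i$ depends only on $\mu_I$, and $\bar p_o$ only on $\mu_{I^c}$. By the timing convention, a transcript is determined by the concatenation of its messages. So at most $2^{B+1}$ transcripts have length at most $B$.

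Fix one rectangle, of volume $\omega$. For $p\in\varepsilon\mathbb Z^K$, let $A_p=\{\mu_I\in A:|\bar p_i-p|\le2\varepsilon\}$, and define $A'_p$ in the same way from $\bar p_o$. If both averages are accurate at $\mu$, then $\mu\in A_p\times A'_p$ for some grid point $p$ with $|p^*(\mu)-p|\le\varepsilon$.

Each point lies in at most $5^K$ of the sets $A_p$, and likewise for $A'_p$. Apply Lemma 2 to each pair and sum over $p$, using Cauchy–Schwarz for the second term. The accurate part of the rectangle has volume at most
$$C(\varepsilon\Lambda)^{s-1}\omega+C\varepsilon^{s-1}\Lambda^{-(r-1)}\sqrt\omega .$$

The rectangles are disjoint, so $\sum\omega\le\mathrm{vol}(\mathcal B)$ and $\sum\sqrt\omega\le C2^{B/2}$. Taking $\Lambda=\varepsilon^{\kappa-1}$, the total is at most
$$C\varepsilon^{\kappa(s-1)}+C\varepsilon^{-(q-\kappa r)}\varepsilon^{q-\kappa(r-1)}\le C\varepsilon^\kappa,$$
because $s\ge2$. ∎

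**Proof of Theorem 2.** Take rationals $\alpha'\in(0,1)$ and $\kappa\in(0,1/2)$, and set $\varepsilon=T^{-(1-\alpha')/2}$. The bounds of Lemma 3 are summable over powers of two. So for almost every $\mu$, the probability in that lemma tends to zero, simultaneously for all such $\alpha'$ and $\kappa$.

Fix such a $\mu$ with $R_T\le T^{\alpha+o(1)}$, and take $\alpha'>\alpha$. Lemma 1(3) and convexity give
$$\mathbb E|\bar p_i-p^*|^2+\mathbb E|\bar p_o-p^*|^2\le CR_T/T=o(\varepsilon^2).$$
Both averages are therefore accurate with probability tending to one. It follows that, with probability tending to one,
$$B_T(I)>(q-\kappa r)(1-\alpha')\log T .$$
Let $\kappa\downarrow0$ and $\alpha'\downarrow\alpha$. The argument allowed each side to depend arbitrarily on its own means, which gives the last claim of the theorem. ∎

### A.5 Lower Bound on Messages

Again fix $i\in I$ and $o\notin I$. At a regular instance with $s\ge2$, the derivative of $p^*$ with respect to $Z_S$ is nonzero. To see this, use the coordinates $(u,V)$ of Lemma 2 with $p=p^*$. Move $V$ in a direction $\dot V$ with $g(u^*)^\top\dot V\ne0$, keeping $u$ fixed. If $p^*$ had derivative zero, differentiating $g(Zp^*)^\top V=0$ would give $g(u^*)^\top\dot V=0$, a contradiction.

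The means of agent $o$ map linearly onto all directions of $Z_S$. Hence some coordinate of $p^*$ has a nonzero derivative with respect to some single mean $y=\mu_{o,k,d}$. Choose the covering boxes small enough that this derivative stays away from zero. With the other means fixed, for every $p$ and $\varepsilon$,
$$\text{the set }\{y:\mu\in\mathcal B,\ |p^*(\mu)-p|\le\varepsilon\}\text{ has length at most }C\varepsilon. \tag{5}$$

Call a window $(\tau,\tau']$ *silent* if no message enters $I$ during it. Call it *$\varepsilon$-accurate* if the average lottery of agent $i$ over it is within $\varepsilon$ of $p^*$. By Lemma 1(3) and convexity,
$$\text{a window that is not }\varepsilon\text{-accurate contributes regret at least }c(\tau'-\tau)\varepsilon^2. \tag{6}$$

**Lemma 4 (Silence).** *For integers $1\le\tau<\tau'\le T$,*
$$\int_{\mathcal B}\mathbb P_\mu\big[(\tau,\tau']\text{ is silent and }\varepsilon\text{-accurate}\big]\,d\mu\le C\varepsilon\sqrt\tau .$$

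*Proof.* Modify the run by deleting all messages that enter $I$ after round $\tau$. Let $\tilde p$ be the average lottery of agent $i$ over the window in the modified run. If the original window is silent, the two runs have the same average.

Fix all means other than $y$, and all randomness other than the Bernoulli$(y)$ samples. Then $\tilde p$ is a function of the first $\tau$ of those samples, a string $\sigma\in\{0,1\}^\tau$. By (5),
$$\int\sum_\sigma\mathbb P_y(\sigma)\,\mathbf 1\{|\tilde p(\sigma)-p^*(\mu)|\le\varepsilon\}\,dy\le C\varepsilon\sum_\sigma\max_y\mathbb P_y(\sigma).$$
The last sum is at most $\sum_{j=0}^\tau\binom\tau j(j/\tau)^j(1-j/\tau)^{\tau-j}$, the sum of Shtarkov (1987). By Stirling's formula its terms with $0<j<\tau$ are $O\big(\sqrt{\tau/(j(\tau-j))}\big)$, so it is $O(\sqrt\tau)$. Integrating over what was fixed completes the proof. ∎

**Proof of Theorem 3(a).** For an integer $m\ge1$ and a rational $\kappa>0$, put $\tau_j=\lfloor T^{j/m}\rfloor$ and $\varepsilon_j=T^{-\kappa}\tau_{j-1}^{-1/2}$. Lemma 4 gives the bound $CT^{-\kappa}$ for each window $(\tau_{j-1},\tau_j]$ with $1\le j\le m$. This is summable over powers of two. So for almost every $\mu$ and all $m,\kappa,j$, the probability that window $j$ is silent and $\varepsilon_j$-accurate tends to zero.

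Now take $m=\lceil1/\alpha\rceil-1$, so that $\alpha<1/m$, and take $2\kappa<1/m-\alpha$. By (6), an inaccurate window costs at least $cT^{1/m-2\kappa}$. Markov's inequality shows that this has probability $o(1)$. Hence all $m$ windows contain a message with probability tending to one. ∎

**Proof of Theorem 3(b).** Suppose the claim fails on a set of positive measure. Then there are a box $\mathcal B$, a constant $L$ and a set $F\subseteq\mathcal B$ of volume $v>0$ on which $R_T\le L\log T$ for all $T\ge2$ and $\mathbb EM_T(I)=o(\log T)$.

Let $\kappa=v/(4C)$, with $C$ from Lemma 4. For an integer $b\ge2$, consider the $J=\lfloor\log T/\log b\rfloor$ windows $(b^{j-1},b^j]$, with $\varepsilon_j=\kappa b^{-(j-1)/2}$. Each window contains a message, or is silent and accurate, or costs at least $c(b-1)\kappa^2$ by (6). Therefore, on $F$,
$$J\le\min\{J,\mathbb EM_T(I)\}+\sum_{j=1}^J\mathbb P_\mu[\text{window }j\text{ is silent and accurate}]+\frac{L\log T}{c(b-1)\kappa^2}.$$
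Integrate over $F$, divide by $vJ$, and let $T\to\infty$. Dominated convergence and Lemma 4 give
$$1\le\frac14+\frac{L\log b}{c(b-1)\kappa^2}.$$
This is false for large $b$. ∎
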